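# A 69% Threshold for Bayesian Robust Regression under Oblivious Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TRIP and BRHT algorithms of Fan et al. (2022) strengthen hard-thresholding regression with a prior on the coefficients and, in BRHT, a prior on the sample weights. We ask whether the weight prior can change the fraction of oblivious outliers that hard thresholding tolerates. Under Gaussian design and noise, it can move this fraction by at most 1.5 percentage points. With up to 68% outliers, both algorithms shrink the error of their prior, and plain hard thresholding converges linearly to the optimal error $O(\sigma\sqrt{d/n})$. With 69.5% or more, adding one constant to the corrupted responses makes them enlarge the error of an accurate prior. Under heavy trimming the threshold tends to $1/(1+2e^{-3/2})\approx0.6914$. For plain hard thresholding, consistency was previously known up to about 1% outliers, and a bad fixed point was known at 80%. We also determine the critical prior weight that protects TRIP from breakdown.

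*Keywords:* Robust regression; Hard thresholding; Bayesian reweighting; Breakdown point; Least trimmed squares

## 1 Introduction

Hard thresholding is among the simplest ways to fit a regression to corrupted data. One fits the model, declares the $k$ largest residuals to be corruptions, and repeats. Fan et al. (2022) added two Bayesian ingredients to this scheme. TRIP places a Gaussian prior on the coefficients, and BRHT also gives each observation a random weight, whose prior the user may choose freely.

This freedom looks valuable, because different weight priors produce very different loss functions. However, Fan et al. report little difference between gamma, beta and log-normal priors as the corruption ratio grows. This suggests a question: *can any weight prior change the corruption ratio at which the data stop being useful?*

We answer it for oblivious attacks, in which the corruptions are added without looking at the data. Up to 68% corruption, every regular weight prior works. From 69.5% on, every one fails, whatever the trimming level above the corruption ratio. Thus hard thresholding withstands a clear majority of outliers, but it also imposes a ceiling that reweighting cannot lift.

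Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 reduces both algorithms to a one-dimensional quantity. Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

Hard thresholding seeks the least trimmed squares (LTS) estimator of Rousseeuw (1984). Bhatia et al. (2015) analyzed one version, TORRENT, under adaptive attacks. Bhatia et al. (2017) proved that another, CRR, is consistent under oblivious attacks when the corruption ratio is below a small constant, quoted as $1/100$ by Suggala et al. (2019). Fan, Ng and Hu (2023) repeatedly recentered the prior of TRIP and obtained a guarantee at 1%.

The closest negative result is due to Suggala et al. (2019). In a noiseless one-dimensional model where 80% of the responses are shifted by the same amount, they found a bad fixed point of TORRENT. Our constant-shift attack comes from their example. We show that it works from 69.5% on and against all weight functions.

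Methods that do not discard a fixed number of points can do better. Huber regression (Tsakonas et al., 2014; d'Orsi et al., 2021) and the adaptive thresholding of Suggala et al. tolerate any constant oblivious fraction below one. As in these works and in Bhatia et al. (2017), we exploit the independence between the design and the corruptions. Adaptive contamination is a different problem; see Diakonikolas et al. (2026) for recent results.

The reweighting in BRHT is due to Wang et al. (2017). The error bounds of Fan et al. (2022) cover adaptive attacks, and their noise term does not vanish at a fixed corruption ratio. Their BRHT bounds also rest on an assumption that is checked by simulation. We do not need that assumption.

## 3 Problem Formulation

We observe $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and
$$y=X^Tw^*+b^*+\epsilon,$$
where the $x_i\sim\mathcal N(0,I_d)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent and $\sigma>0$. An *oblivious adversarial attack* (OAA) is a deterministic vector $b^*$ with at most $\alpha n$ nonzero entries, of arbitrary sizes.

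The operator $HT_k$ keeps the $k$ entries of largest absolute value and sets the rest to zero, with ties broken arbitrarily. We take $k=\lceil\kappa n\rceil$ for fixed $0<\alpha<\kappa<1$. For a candidate $w$, let $r=y-X^Tw$, and let $S(w)$ index the $n-k$ smallest $|r_i|$.

The coefficient prior is $\mathcal N(w_0,\sigma^2M^{-1})$ with $M=\xi nI$. We call $\xi\ge0$ the *prior weight*, with $\xi=0$ meaning no prior. Put
$$\rho=\|w_0-w^*\|,\qquad \Delta=\sqrt{\frac{d+\log(2/\delta)}{n}},\qquad A=\frac1nXX^T,$$
where $\delta\in(0,1)$ is a failure probability. Positive constants $c,C$ may depend on $\alpha$, $\kappa$ and the quantities fixed in each statement. They never depend on $n,d,\delta,b^*,w^*$ or $w_0$.

## 4 Methodology

### 4.1 TRIP and BRHT

Both algorithms start from $b^0=0$. They compute $w^t$ from $y-b^t$, and then set
$$b^{t+1}=HT_k(y-X^Tw^t),\qquad \hat w^t=(XX^T)^{-1}X(y-b^{t+1}).$$
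TRIP uses $w^t=(XX^T+M)^{-1}[X(y-b^t)+Mw_0]$. For $\xi=0$ this is CRR.

BRHT obtains $w^t$ by running variational EM to convergence. The result is a solution $(w,V)$ of
$$X\Omega(r-b^t)=M(w-w_0),\qquad V=\sigma^2(X\Omega X^T+M)^{-1},\tag{1}$$
where $\Omega$ is diagonal with
$$\Omega_{ii}=\omega\Big(\sigma^{-1}\sqrt{(r_i-b_i^t)^2+x_i^TVx_i}\Big).$$
For a weight prior $p$, the number $\omega(u)$ is the mean of the density proportional to $p(\zeta)(2\pi\sigma^2)^{-\zeta/2}e^{-\zeta u^2/2}$.

We allow any solution of (1), so the initialization of variational EM is irrelevant. An *output* of BRHT is any $\hat w^t$ with $\|b^{t+1}-b^t\|\le\sigma$. This covers every stopping tolerance up to $\sigma$.

**Definition 1.** A function $\omega:[0,\infty)\to(0,\infty)$ is *admissible* if it is nonincreasing and Lipschitz, and $u|\omega'(u)|$ is essentially bounded.

Monotonicity is automatic for weight priors, because $\omega'(u)=-u\operatorname{Var}(\zeta)$. The gamma, beta and log-normal priors are admissible whenever the above density exists at $u=0$ with a finite second moment. Indeed, for large $u$ they give $[0,1/u]$ mass at least $e^{-u}$. The normalizing constant is then at least $ce^{-3u/2}$, and splitting at $\zeta=4/u$ gives $\mathbb E\zeta^2\le16u^{-2}+Ce^{-u/2}$. The choice $\omega\equiv1$, denoted by the subscript 1, recovers TRIP.

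### 4.2 Reduction to One Dimension

Let $W$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. For $\mu,u\ge0$ define
$$P_u(\mu)=\Pr(|\mu+W|\le u),$$
$$G_u(\mu)=\mathbb E\big[W(\mu+W);\,|\mu+W|\le u\big]=P_u(\mu)-u[\phi(\mu-u)+\phi(\mu+u)].$$
A measure in place of $\mu$ denotes integration over $\mu$.

Let $\mathcal M_\alpha$ be the set of laws on $[0,\infty)$ with mass at least $1-\alpha$ at zero. It contains the constant shifts $\nu^z=(1-\alpha)\delta_0+\alpha\delta_z$. For $\nu\in\mathcal M_\alpha$, define the cutoff $\tau(\nu)$ by $P_{\tau(\nu)}(\nu)=1-\kappa$. Since $(1-\alpha)P_u(0)\le P_u(\nu)\le P_u(0)$, the cutoff lies in $[\tau_-,\tau_+]\subset(0,\infty)$, where
$$P_{\tau_-}(0)=1-\kappa,\qquad(1-\alpha)P_{\tau_+}(0)=1-\kappa.$$

The central quantity is the *curvature*
$$g_\omega(\nu)=\int_0^{\tau(\nu)}\omega(u)\,\partial_uG_u(\nu)\,du.$$
It determines the pull of the retained data on a candidate $w$, namely
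$$F_\omega(w)=\frac1n\sum_{i\in S(w)}\omega(|r_i|/\sigma)\,r_ix_i.$$
To state this, put $e=w-w^*$ and $s=\sqrt{1+\|e\|^2/\sigma^2}$. Let $\nu_s\in\mathcal M_\alpha$ be the empirical law of the numbers $|b_i^*|/(s\sigma)$, and let $\gamma_\omega(s)=g_{\omega(s\,\cdot)}(\nu_s)$.

**Lemma 1.** *Suppose that $\Delta\le c$. For every OAA, with probability at least $1-\delta$,*
$$\|A-I\|\le C\Delta,\qquad\frac1n\sum_i\|x_i\|^4\le C(n\Delta^2)^2,$$
*and, simultaneously for all $w\in\mathbb R^d$ and all admissible $\omega$,*
$$\|F_\omega(w)+\gamma_\omega(s)\,e\|\le C\omega(0)\,\sigma s\Delta.$$

Thus the data pull $w$ toward $w^*$ when the curvature is positive, and push it away when the curvature is negative.

## 5 Theoretical Convergence Analysis

Theorem 1 locates the change of sign. Theorems 2 and 3 give the consequences for TRIP, and Theorems 4 and 5 give those for BRHT.

**Definition 2.** The pair $(\alpha,\kappa)$ is *safe* if there is $c_0>0$ such that $g_\omega(\nu)\ge c_0\,\omega(\tau_+)$ for all admissible $\omega$ and all $\nu\in\mathcal M_\alpha$. It is *unsafe* if there is $z$ such that $g_\omega(\nu^z)<0$ for all admissible $\omega$.

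**Theorem 1.** *Let $\alpha_0=1/(1+2e^{-3/2})=0.6914\ldots$*

*(a) If $\alpha\le0.68$, then $(\alpha,\kappa)$ is safe for every $\kappa\in(\alpha,1)$.*

*(b) If $\alpha\ge0.695$, then $(\alpha,\kappa)$ is unsafe for every $\kappa\in(\alpha,1)$, with $z=\sqrt{10/3}$.*

*(c) For fixed $\alpha$ and all $\kappa$ sufficiently close to 1, the pair is safe if $\alpha<\alpha_0$ and unsafe if $\alpha>\alpha_0$.*

The constant has a simple origin. When most points are trimmed, the retained window is narrow. A point shifted by $\mu$ then contributes a curvature nearly proportional to $-\phi''(\mu)$, and the weight function affects only a common factor. A clean point contributes $\phi(0)$, while the worst outlier contributes $-2e^{-3/2}\phi(0)$. These balance at $\alpha_0$.

For TRIP, define the *critical weight*
$$\Xi=\Xi(\alpha,\kappa)=-\inf_{\nu\in\mathcal M_\alpha}g_1(\nu).$$
It is negative for safe pairs and positive for unsafe pairs.

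**Theorem 2.** *Fix $\xi\ge0$ with $\xi>\Xi$. There is $q<1$ such that, if $\Delta\le c$, then for every OAA, with probability at least $1-\delta$, TRIP satisfies for all $t$*
$$\|\hat w^t-w^*\|\le Cq^t\|w^0-w^*\|+\frac{\xi(1+\Xi)}{\xi-\Xi}\,\rho+C(\sigma+\xi\rho)\Delta,$$
*where $w^0$ is its first iterate. If $\Xi<0$, then on the same event every zero of $F_1$ is within $C\sigma\Delta$ of $w^*$.*

**Theorem 3.** *Fix $0\le\xi<\Xi$, and let $\Delta\le c$. For every deterministic $w_0$, including $w_0=w^*$, and every $R>0$, there is an OAA under which, with probability at least $1-2\delta$, TRIP has $\|\hat w^t-w^*\|\ge R$ for all $t$.*

Hence $\Xi$ is exactly the prior weight that separates convergence from breakdown. The coefficient of $\rho$ in Theorem 2 is below one precisely when $\Xi<0$.

Taking $\xi=0$ shows that CRR reaches error $O(\sigma\Delta)$ for every $\alpha\le0.68$. This rate is optimal even without outliers. The same bound holds for the LTS estimator and for all fixed points of TORRENT, because they are zeros of $F_1$. For $\alpha\ge0.695$, CRR has unbounded error from its standard initialization.

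**Theorem 4.** *Let $(\alpha,\kappa)$ be safe, and fix an admissible $\omega$ and $B>0$. Suppose that $\Delta\le c$, $\xi\ge C\Delta$ and $\rho\le B\sigma$. For every OAA, with probability at least $1-\delta$, every output of BRHT satisfies*
$$\|\hat w-w^*\|\le\frac{\xi}{\xi+c}\,\rho+C\sigma\Delta.$$

**Theorem 5.** *Let $(\alpha,\kappa)$ be unsafe, and fix an admissible $\omega$. In each case below there is an OAA that adds one constant to $\lfloor\alpha n\rfloor$ responses and for which, if $\Delta\le c$, the conclusion holds with probability at least $1-\delta$.*

*(a) Fix any $\xi>0$. Whenever $C\sigma\Delta\le\rho\le c\sigma$, every output of BRHT satisfies $\|\hat w-w^*\|\ge(1+c)\rho$.*

*(b) Fix a sufficiently small $\xi\ge0$, and let $w_0=w^*$. No global minimizer of*
$$L(w)=\frac1n\sum_{i\in S(w)}\int_0^{|r_i|}u\,\omega(u/\sigma)\,du+\frac\xi2\|w-w_0\|^2$$
*lies within $c\sigma$ of $w^*$.*

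With $\xi$ of order $\Delta$, Theorem 4 gives BRHT the optimal rate even when its prior is wrong by a constant multiple of $\sigma$. The events in Theorems 2 and 4 do not depend on $w_0$, so data-driven prior means are covered.

Theorem 5(b) shows that the failure belongs to the trimmed objective itself, so better optimization cannot repair it. It applies in particular to Huber's weight $\min(1,1/u)$. Trimming therefore destroys the ability of Huber regression to tolerate any fraction of oblivious outliers.

Our last result bounds the critical weight. It also shows that dropping monotonicity of the weights lowers the guaranteed range of positive curvature to exactly $2/3$.

**Proposition 6.** *(a) If $\alpha\ge2/3$, then $\Xi\le0.3(3\alpha-2)$. In particular, $\xi\ge0.3$ protects TRIP at every corruption ratio.*

*(b) The inequality $g_\omega(\nu)>0$ holds for all $\kappa\in(\alpha,1)$, all $\nu\in\mathcal M_\alpha$ and all positive continuous $\omega$ if and only if $\alpha\le2/3$.*

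## 6 Conclusion

Under oblivious attacks, hard thresholding has a threshold near 69%, and Bayesian reweighting leaves it essentially unchanged. Above it, a sufficiently heavy coefficient prior keeps the error of TRIP bounded, but the data can make that prior worse.

Several questions remain open. For general $\kappa$ we have only located the threshold between 0.68 and 0.695. For BRHT we control every possible output, but we do not bound the time needed to stop. The proofs also use Gaussian design and noise, the strict inequality $\kappa>\alpha$, and a sufficiently large constant ratio $n/d$.

## Appendix A. The Sign of the Curvature

Write $m=\mu^2$. Differentiation gives
$$\partial_uG_u(\mu)=-2u^2\phi(u)\,h_u(\mu),\tag{2}$$
where
$$\begin{aligned}
h_u(\mu)&=\frac{\phi'(\mu+u)-\phi'(\mu-u)}{2u\phi(u)}
=e^{-m/2}\Big(\frac{\mu\sinh\mu u}{u}-\cosh\mu u\Big)\\
&=e^{-m/2}\sum_{j\ge0}\frac{(mu^2)^j}{(2j+1)!}\,(m-2j-1).
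\end{aligned}\tag{3}$$
In particular $h_u(0)=-1$. The function $h_0(\mu)=(m-1)e^{-m/2}$ has maximum $2e^{-3/2}<0.447$, attained at $m=3$. Throughout this appendix, $\beta=\alpha/(1-\alpha)$.

**Lemma 2.** *Let $0<u\le1$. For $m\le5$,*
$$h_u(\mu)\le e^{-m/2}\big[m-1+m(m-3)u^2/6\big].$$
*For $m\ge5$, the function $h_u(\mu)$ decreases in $\mu$.*

*Proof.* For $m\le5$, the terms with $j\ge2$ in (3) are nonpositive.

Next, $\partial_\mu h_u$ has the sign of $\phi''(\mu+u)-\phi''(\mu-u)$, which is the sign of
$$2\mu u-(m+u^2-1)\tanh\mu u.$$
Because $\tanh z\ge z/\sqrt{1+z^2}$ for $z\ge0$, this is negative if $(m+u^2-1)^2-4(1+mu^2)>0$. At $m=5$ the last expression equals $12(1-u^2)+u^4>0$, and it increases for $m\ge5$. ∎

### A.1 Proof of Theorem 1

**(a)** We show that for $\nu\in\mathcal M_\alpha$ and $0<u\le\tau(\nu)$,
$$G_u(\nu)\ge0.003\,G_{\min(u,1)}(0).\tag{4}$$
This suffices. With $\tau=\tau(\nu)$, integration by parts then gives
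$$g_\omega(\nu)=\omega(\tau)G_\tau(\nu)-\int_0^\tau\omega'(u)G_u(\nu)\,du\ \ge\ 0.003\,G_{\min(\tau_-,1)}(0)\,\omega(\tau_+).$$

*Case $u\le1$.* By (2), the ratio $-G_u(\mu)/G_u(0)$ is the average of $h_v(\mu)$ under the density proportional to $v^2\phi(v)$ on $[0,u]$. As $\phi$ decreases, the mean of $v^2$ under this density is at most $3/5$.

By Lemma 2, it is enough to bound the ratio for $m\le5$. For $m\le3$ it is below $0.447$. For $3\le m\le5$ it is at most
$$e^{-m/2}(m^2+7m-10)/10.$$
This function is largest at $m=(\sqrt{105}-3)/2$, where it is approximately $0.4655$ and below $0.466$. Hence
$$G_u(\nu)\ge(1-1.466\,\alpha)\,G_u(0)\ge0.003\,G_u(0).$$

*Case $u\ge1$.* Write $\nu=(1-\alpha)(\delta_0+\lambda)$, where $\lambda$ has mass $\beta\le17/8$. Since $P_u(\nu)\le1-\kappa<1-\alpha$,
$$P_u(\lambda)\le2\bar\Phi(u).\tag{5}$$
We have $-G_u(\mu)=uJ(\mu)+(u^2-1)P_u(\mu)$, where
$$J(\mu)=\big[\phi(\mu-u)-u\bar\Phi(\mu-u)\big]+\big[\phi(\mu+u)+u\bar\Phi(\mu+u)\big].$$

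The derivative $J'(\mu)$ has the sign of $2u\tanh(\mu u)-\mu$. This function of $\mu\ge0$ is concave and vanishes at zero. It is positive at $\mu=1.9u$, because $\tanh1.9>0.95$. So the supremum of $J$ may be taken over $\mu\ge1.9u$.

The first bracket equals $\int_{\mu-u}^\infty(z-u)\phi(z)\,dz$, which is at most $\ell(u):=\phi(u)-u\bar\Phi(u)$. For $\mu\ge1.9u$, the second is at most $1.35\,\phi(2.9u)$, by $\bar\Phi(z)\le\phi(z)/z$. Combining these bounds with (5) and $G_u(0)=1-2\bar\Phi(u)-2u\phi(u)$ gives
$$\frac{G_u(\nu)}{1-\alpha}\ge1-4u\phi(u)-\frac18u\ell(u)-2.87\,u\phi(2.9u).$$

Each subtracted term decreases on $[1,\infty)$. For the middle one, $(u\ell)'=\phi-2u\bar\Phi\le0$ follows from $\bar\Phi(u)\ge u\phi(u)/(1+u^2)$. At $u=1$ the three terms are below $0.9679$, $0.0105$ and $0.0171$. Thus $G_u(\nu)\ge0.004(1-\alpha)>0.001$. Since $G_1(0)<0.2$, this proves (4).

**(b)** Let $z=\sqrt{10/3}$. We have $P_1(0)>0.68$, $P_1(z)>0.2$ and $\beta>2.27$. Therefore $P_1(\nu^z)>1-\alpha>1-\kappa$, and so $\tau(\nu^z)<1$.

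By (3), $h_u(z)$ is concave in $u^2$, because its coefficients with $j\ge2$ are negative. Its endpoint values are $h_0(z)=0.4407\ldots$ and $h_1(z)=0.4410\ldots$ Hence for $0\le u\le1$,
$$h_u(\nu^z)>0.44\,\alpha-(1-\alpha)>0.$$
By (2), $g_\omega(\nu^z)<0$ for every positive $\omega$.

**(c)** The series (3) gives $\sup_\mu|h_u(\mu)-h_0(\mu)|\le Cu^2$ for $u\le1$, with an absolute constant. Also $\tau_+\to0$ as $\kappa\to1$.

If $\alpha<\alpha_0$, there is therefore $\eta>0$ such that, for $\kappa$ near 1, $h_u(\nu)\le-\eta$ for all $u\le\tau_+$ and $\nu\in\mathcal M_\alpha$. This gives $g_\omega(\nu)\ge\eta\,G_{\tau_-}(0)\,\omega(\tau_+)$. If $\alpha>\alpha_0$, then for $\kappa$ near 1 we have $h_u(\nu^{\sqrt3})>0$ on $[0,\tau_+]$, and the pair is unsafe. ∎

### A.2 Proof of Proposition 6

Put
$$H_u(\mu)=2u\phi(u)h_u(\mu)=\int_{\mu-u}^{\mu+u}(z^2-1)\phi(z)\,dz,$$
so that $\partial_uG_u=-uH_u$. Let $K(u)=u\phi(u)$ for $u\le1$, and $K(u)=\int_u^\infty(z^2-u^2)\phi(z)\,dz$ for $u>1$. We claim that
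$$H_u(\nu)<(3\alpha-2)K(u)\qquad\text{for }0<u\le\tau(\nu).\tag{6}$$

For $u\le1$, Lemma 2 gives $h_u(\mu)\le\frac{11}{3}e^{-2}<\frac12$, since its upper bound is largest at $m=4$, $u=1$. This implies (6).

For $u>1$, the inequality $\mu-u\ge-u$ gives $H_u(\mu)<K(u)+(u^2-1)P_u(\mu)$. Moreover $H_u(0)=-2K(u)-2(u^2-1)\bar\Phi(u)$. Now (6) follows from (5), which holds for every $\alpha$.

Inequality (6) proves the "if" part of (b). It also proves (a), because
$$\int_0^\infty uK(u)\,du=\tfrac12\big[1-\phi(1)-\bar\Phi(1)\big]<0.3.$$

Finally, let $\alpha>2/3$, so that $\beta>2$. For large $u$, define $v>u$ by $\beta\bar\Phi(v)=2\bar\Phi(u)$. Take $\nu=\nu^{u+v}$ and $\kappa=1-P_u(\nu)$. Then $\kappa>\alpha$ and $\tau(\nu)=u$. As $\phi/\bar\Phi$ increases, $\beta\phi(v)\ge2\phi(u)$, and so
$$\frac{H_u(\nu)}{1-\alpha}\ge2(v-u)\phi(u)-3\beta u\,\phi(3u).$$
This is positive for large $u$, since $u(v-u)\to\log(\beta/2)$. A positive continuous weight concentrated near $u$ then has $g_\omega(\nu)<0$. ∎

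## Appendix B. Proof of Lemma 1

In Appendices B and C we rescale so that $\sigma=1$, keeping the function $\omega$ fixed.

The bound on $A$ is standard (Vershynin, 2018, Theorem 4.6.1). The function $(n^{-1}\sum_i\|x_i\|^4)^{1/4}$ is 1-Lipschitz in $X$ and has mean at most $(3d^2)^{1/4}$. The second bound therefore follows from Gaussian concentration.

**Uniform deviations.** Regard $r=\tilde y-x^Te$ as a function of the sample point $(x,\tilde y)$, where $\tilde y_i=b_i^*+\epsilon_i$. Let $\mathcal F$ consist of the functions
$$\mathbf 1\{|r|\le\theta\},\qquad\mathbf 1\{|r|<\theta\},\qquad\frac r\theta\mathbf 1\{|r|\le\theta\},\qquad\operatorname{sign}(x^Tv')\,\mathbf 1\{|r|=\theta\},$$
for $e,v'\in\mathbb R^d$ and $\theta>0$. They are bounded by one. Their subgraphs are Boolean combinations of boundedly many halfspaces in $\mathbb R^{d+2}$, so they form a class of VC dimension $O(d)$. Consequently $\mathcal F$ has an $\eta$-cover of size $(C/\eta)^{Cd}$ in $L_2(Q)$, for every probability measure $Q$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

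Now consider the products $(v^Tx)f$ with $\|v\|=1$ and $f\in\mathcal F$, on the event $\|A\|\le4$. Take an $\eta$-net of the sphere. For each net point $v$, cover $\mathcal F$ under the measure on the sample with masses proportional to $(v^Tx_i)^2$. This gives a $4\eta$-cover of the products in the empirical $L_2$ norm, again of size $(C/\eta)^{Cd}$.

All these functions have variance at most one. We apply symmetrization for independent summands (van der Vaart and Wellner, Lemma 2.3.7) and Dudley's tail bound (Vershynin, Theorem 8.1.6). With probability at least $1-\delta/2$, the empirical mean of every $f$ and every $(v^Tx)f$ is then within $C\Delta$ of its expectation.

**Expectations.** For fixed $w$, we have $r_i=b_i^*+sW_i$, where $W_i$ is standard normal and $\mathbb E[x_i\mid W_i]=-eW_i/s$. Thus, uniformly in $w$ and $u>0$,
$$\frac1n\sum_i\mathbf 1\{|r_i|\le su\}=P_u(\nu_s)+O(\Delta),\tag{7}$$
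$$\frac1n\sum_ir_ix_i\mathbf 1\{|r_i|\le su\}=-G_u(\nu_s)\,e+O(su\Delta).\tag{8}$$
Equation (7) also holds with strict inequality. By the fourth family in $\mathcal F$, any subset of the points with $|r_i|=su$ contributes $O(su\Delta)$ to (8).

**The cutoff.** Let $s\hat\tau$ be the largest retained absolute residual, and put $\tau=\tau(\nu_s)$. By (7), $P_{\hat\tau}(\nu_s)=1-\kappa+O(\Delta)$. On $[0,\tau_++1]$,
$$\partial_uP_u(\nu)\ge2(1-\alpha)\phi(\tau_++1)\qquad\text{for all }\nu\in\mathcal M_\alpha.\tag{9}$$
Hence $\hat\tau=\tau+O(\Delta)$. On the same interval, $G_u(\mu)$ is Lipschitz in $u$, uniformly in $\mu$. Therefore, for all $u\in(0,\infty]$,
$$\frac1n\sum_{i\in S(w)}r_ix_i\mathbf 1\{|r_i|\le su\}=-G_{\min(u,\tau)}(\nu_s)\,e+O(s\Delta).$$

**The weights.** Write $\omega(sz)=\int\mathbf 1\{z\le u\}\,\pi(du)$, where $\pi$ is a measure on $(0,\infty]$ of mass $\omega(0)$. Then $\int G_{\min(u,\tau)}(\nu_s)\,\pi(du)=\gamma_\omega(s)$. Integrating the last display against $\pi$ proves the lemma. ∎

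## Appendix C. Convergence Proofs

We work on the event of Lemma 1 and write $a=w_0-w^*$. Since $G_u\le P_u$,
$$\kappa\le1-\gamma_1(s)\le1+\Xi.$$
The vector $y-b^{t+1}$ equals $X^Tw^t$ plus the retained residuals. So for both algorithms, with $e=w^t-w^*$,
$$\hat w^t-w^*=e+A^{-1}F_1(w^t)=(1-\gamma_1(s))\,e+O(s\Delta).\tag{10}$$

We also use a continuity property. For $u\le\tau_+$, the functions $P_u(\mu)$ and $\partial_uG_u(\mu)$ are bounded and Lipschitz in $(u,\mu)$. Together with (9), this makes $g_{\omega(s\,\cdot)}(\nu)$ jointly continuous in $s$ and in $\nu\in\mathcal M_\alpha$ under weak convergence.

### C.1 Proofs for TRIP

With $e^t=w^t-w^*$, the TRIP update reads
$$(A+\xi I)e^{t+1}=Ae^t+F_1(w^t)+\xi a=(1-\gamma_1(s))\,e^t+\xi a+O(s\Delta).\tag{11}$$

**Proof of Theorem 2.** As $s\le1+\|e^t\|$, equation (11) gives
$$(1+\xi-C\Delta)\|e^{t+1}\|\le(1+\Xi+C\Delta)\|e^t\|+\xi\rho+C\Delta.$$
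Fix $q$ strictly between $(1+\Xi)/(1+\xi)$ and 1. For small $\Delta$, iteration yields
$$\|e^t\|\le q^t\|e^0\|+\frac{\xi\rho+C\Delta}{\xi-\Xi-2C\Delta}.$$
Substituting in (10) gives the stated bound. If $\Xi<0$ and $F_1(w)=0$, then Lemma 1 gives $|\Xi|\,\|e\|\le C(1+\|e\|)\Delta$, so $\|e\|=O(\Delta)$. ∎

**Proof of Theorem 3.** Choose $\eta>0$ and $\nu\in\mathcal M_\alpha$ with $-g_1(\nu)>\xi+2\eta$. We may assume that $R\ge\max(1,2\xi\rho/\eta)$.

Small $\Delta$ forces $n$ to be large. By continuity, we can then choose $\mu_2,\dots,\mu_n\ge0$, at most $\alpha n-1$ of them nonzero, so that the empirical law of $\mu_1,\dots,\mu_n$ has $-g_1>\xi+\eta$ for every value of $\mu_1\ge0$. Set $b_i^*=\sqrt{1+R^2}\,\mu_i$. As $\mu_1\to\infty$, we have $\|e^0\|\to\infty$ almost surely. Fix $\mu_1$ so that $\|e^0\|\ge R$ with probability at least $1-\delta$.

We now show that the iterates cannot enter the ball of radius $R$. Let $Z$ be uniform on the list $|b_1^*|,\dots,|b_n^*|$ and independent of $W$. The function
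$$s\mapsto\tfrac12\sup_{\Pr(E)=\kappa}\mathbb E[(Z+sW)^2;E]$$
is convex. The supremum is attained at $E_s=\{|Z+sW|>s\tau(\nu_s)\}$, so
$$\mathbb E[W(Z+sW);E_s]=s(1-\gamma_1(s))$$
is a subgradient and is nondecreasing in $s$. The ratio $\|e\|/s$ also increases with $\|e\|$. Hence $N=(1-\gamma_1(s))\|e\|$ is nondecreasing in $\|e\|$.

Suppose that $\|e^t\|\ge R$. Then $N\ge(1+\xi+\eta)R$ by the choice of $b^*$, and $s\le2\|e^t\|\le2N/\kappa$. Equation (11) gives
$$(1+\xi+C\Delta)\|e^{t+1}\|\ge(1-C\Delta)(1+\xi+\eta)R-\eta R/2.$$
For small $\Delta$ this implies $\|e^{t+1}\|\ge R$. By induction, $\|e^t\|\ge R$ for all $t$, and (10) gives $\|\hat w^t-w^*\|\ge(1-C\Delta)N\ge R$. ∎

### C.2 Proofs for BRHT

Assume that $\xi\ge\Delta$, and let $w=w^t$ produce an output. We first remove the variational term $v_i=x_i^TVx_i$ from (1). Since $V\preceq I/(\xi n)$, Lemma 1 gives
$$\Big(\frac1n\sum_iv_i^2\Big)^{1/2}\le C\Delta^2/\xi\le C\Delta.$$
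For every real $z$,
$$\Big|z\,\omega\big(\sqrt{z^2+v_i}\big)-z\,\omega(|z|)\Big|\le\|\omega'\|_\infty\,v_i/2.$$

Next, the map $z\mapsto z\,\omega(|z|)$ is Lipschitz by admissibility, and $\|b^{t+1}-b^t\|\le1$. So we may replace $r-b^t$ in (1) by the vector $r-b^{t+1}$ of retained residuals. As $\|X\|\le2\sqrt n$, the two replacements give $\xi(e-a)=F_\omega(w)+O(\Delta)$. By Lemma 1,
$$(\xi+\gamma_\omega(s))\,e=\xi a+O(s\Delta).\tag{12}$$

**Proof of Theorem 4.** Safety, applied to the admissible weight $\omega(s\,\cdot)$, gives $\gamma_\omega(s)\ge c_0\,\omega(s\tau_+)>0$. Thus (12) implies
$$\xi\|e\|\le\xi B+C'(1+\|e\|)\Delta.$$
For $\xi\ge2C'\Delta$ we obtain $\|e\|\le2B+1$. Hence $s\le2B+2$ and $\gamma_\omega(s)\ge c$. Using (12) again,
$$\|e\|\le\frac{\xi\rho+C\Delta}{\xi+c}.$$
Safety also gives $1-\gamma_1(s)<1$, so (10) completes the proof. ∎

**Proof of Theorem 5.** Let $z$ witness that the pair is unsafe, and put $\xi_0=-g_\omega(\nu^z)>0$. Note that $g_1(\nu^z)<0$ as well.

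(a) If $\xi>\xi_0$, put $z'=z$. Otherwise choose $z'\in(0,z]$ with $g_\omega(\nu^{z'})=-\xi$. Such a point exists by continuity, since $g_\omega(\delta_0)>0$. In both cases there is $\eta\in(0,1)$ with
$$\frac{|\xi+g_\omega(\nu^{z'})|}{1-g_1(\nu^{z'})}<\frac{\xi}{1+2\eta}.\tag{13}$$

Shift $\lfloor\alpha n\rfloor$ responses by $z'$. If an output has error above $2\rho$, we are done. Otherwise (10) gives $\|e\|\le C(\rho+\Delta)$, so $s$ is close to 1. By continuity, (13) remains true with $\gamma_\omega(s)$ and $\gamma_1(s)$ in place of the two curvatures. Equations (10) and (12) then give
$$\|\hat w-w^*\|\ge(1+2\eta)\rho-C'\Delta.$$
This is at least $(1+\eta)\rho$ when $\rho\ge C'\Delta/\eta$.

(b) Let $\xi<\xi_0$, and use the shift $z$. By continuity there are constants $\eta,R_0>0$ such that $\xi+\gamma_\omega(s)\le-\eta$ whenever $\|e\|\le2R_0$ and $n$ is large.

Along a ray $w^*+Rv$ with $\|v\|=1$, the retained set can be chosen to change only finitely often. So $L$ is continuous and piecewise continuously differentiable along the ray. For $R\le2R_0$, Lemma 1 bounds its derivative by
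$$-v^TF_\omega(w^*+Rv)+\xi R\le-\eta R+C\Delta.$$
For every $R\le R_0$ and small $\Delta$, it follows that
$$L(w^*+2R_0v)-L(w^*+Rv)\le-\tfrac32\eta R_0^2+2CR_0\Delta<0.$$
Thus no global minimizer lies within $R_0$ of $w^*$. ∎
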